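\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\xd}{x^\dagger}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\no}[1]{\|#1\|_{\ell^1}}
\newcommand{\ny}[1]{\|#1\|_{Y}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}

\title{On linear convergence rates in $\ell^1$-regularization\\ beyond sparsity and well-posedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an injective and weak$^*$-to-weak$^*$ continuous forward operator, $\ell^1$-regularization is known to converge at the rate $O(\delta)$ if the solution is sparse or the equation is well-posed. We ask whether there is a third case, and show that the answer is governed by Nashed's types of ill-posedness. For type~II there is none. For an open and dense set of the operators of type~I, though not for all of them, an infinite dimensional closed subspace of solutions is recovered at the linear rate. We also prove that the source condition forces sparsity if and only if the operator is weak$^*$-to-weak continuous. For two operators we determine all solutions with linear rate. For the bidiagonal operator of Gerth and Hofmann, the criterion is that two sign sets have upper Banach density below $1/2$. For cosine series with uniformly bounded noise, it is that the spectrum is a Sidon set.
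\end{abstract}

\section{Introduction}\label{sec:1}

Let $A$ be an injective bounded linear operator from the space $\ell^1$ of absolutely summable real sequences into an infinite dimensional real Banach space $Y$. We want to recover the solution $\xd$ of
\begin{equation}\label{eq:opeq}
Ax=y
\end{equation}
from data $y^\delta\in Y$ with
\begin{equation}\label{eq:noise}
\ny{y-y^\delta}\le\delta .
\end{equation}
The method of \emph{$\ell^1$-regularization} approximates $\xd$ by solutions of
\begin{equation}\label{eq:tik}
\frac1p\ny{Ax-y^\delta}^p+\alpha\no{x}\to\min,\qquad x\in\ell^1,
\end{equation}
where $\alpha>0$ and, unless stated otherwise, $p>1$. As usual, $\ell^0$ denotes the space of \emph{sparse}, that is, finitely supported sequences.

For sparse solutions in a Hilbert space setting, Grasmair, Haltmeier and Scherzer \cite{GHS11} found necessary and sufficient conditions for the linear rate $O(\delta)$. Rates for non-sparse solutions go back to \cite{BFH13}. The assumptions on $A$ were relaxed in \cite{FHV16}, then reduced to injectivity and weak$^*$-to-weak continuity in \cite{FG18}. Gerth and Hofmann \cite{GH17} showed that weak$^*$-to-weak$^*$ continuity is enough. They bound the error by a multiple of
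\begin{equation}\label{eq:phi}
\varphi(\delta)=2\inf_{n\in\N}\Big(\sum_{k>n}|\xd_k|+\gamma_n\delta\Big),
\end{equation}
with constants $\gamma_n$ depending on $A$. They conclude that linear rates arise in only two situations: for sparse solutions and for well-posed equations.

This conclusion describes the upper bound \eqref{eq:phi}. We ask whether it also holds for the error itself. \emph{For which ill-posed equations can a non-sparse solution be recovered at the rate $O(\delta)$?} A direct sum of a well-posed and an ill-posed equation is a trivial example, so the real question is what happens when all components are coupled.

Our main result, Theorem~\ref{thm:main}, answers this in terms of Nashed's classification \cite{Nashed87}. If \eqref{eq:opeq} is ill-posed of type~II, then only sparse solutions have the linear rate. If it is ill-posed of type~I, then an arbitrarily small reweighting of the penalty gives the linear rate on a whole space $\ell^1(S)$ with $S$ infinite, and this persists under small perturbations of the operator. The reweighting cannot be omitted in general. The proof extends the key inequality of \cite{FG18,GH17} from finite to infinite index sets, by means of a quantitative form of Rosenthal's $\ell^1$-theorem.

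Converse results for H\"older rates were obtained in \cite{MH21} for operators that behave like a weighted $\ell^2$-norm, and converse results for a skewed Bregman distance in \cite{Fl18}. Nashed's types have been studied in connection with $\ell^1$-regularization in \cite{FHV15,FH25}. In particular, weak$^*$-to-weak continuity implies type~II \cite[Theorem~3.2]{FH25}. Linear error bounds without a restriction on the size of the support are known in signal processing under density or separation conditions, see \cite{DL92} and \cite[Theorem~2.12]{BDF16}. These are sufficient conditions for particular classes of operators. We are not aware of an earlier result that ties the existence of such solutions to the type of ill-posedness, or that describes all of them for an operator of type~I.

Section~\ref{sec:2} fixes the setting. In Section~\ref{sec:3} we characterize the solutions whose linear rate is stable under perturbations of $A$, and in Section~\ref{sec:4} we prove the main theorem. Section~\ref{sec:5} shows that the source condition separates the two continuity properties of \cite{GH17}. Section~\ref{sec:6} gives complete answers for a bidiagonal operator and for Fourier synthesis. The examples in Section~\ref{sec:7} show the limits of the general results.

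\section{Preliminaries and basic estimates}\label{sec:2}

As in \cite{GH17}, let $Y=Z^*$ for a separable Banach space $Z$. We write $\cA$ for the set of injective, weak$^*$-to-weak$^*$ continuous linear operators from $\ell^1=(c_0)^*$ to $Y$, with the topology of the operator norm. Throughout the paper, $A\in\cA$.

Let $e^{(k)}$ be the unit vectors. We recall two facts from \cite[Propositions~2.4 and~5.1]{GH17}. For a bounded operator, weak$^*$-to-weak$^*$ continuity is equivalent to $Ae^{(k)}\rightharpoonup^*0$, and also to $A^*z\in c_0$ for all $z\in Z\subseteq Y^*$. Weak$^*$-to-weak continuity is equivalent to $\mathcal R(A^*)\subseteq c_0$.

For $S\subseteq\N$ let $\ell^1(S)$ be the space of sequences supported in $S$. Let $P_S$ be the coordinate projection onto it, and put $Q_S=P_{\N\setminus S}$.

\begin{lemma}\label{lem:comp}
If $\{h^{(n)}\}$ is bounded in $\ell^1$ and $\ny{Ah^{(n)}}\to0$, then $h^{(n)}\to0$ componentwise.
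\end{lemma}

\begin{proof}
Every subsequence has a weak$^*$ convergent subsequence, whose limit lies in the null space of $A$.
\end{proof}

The set $M_\alpha(y^\delta)$ of minimizers of \eqref{eq:tik} is non-empty by weak$^*$ compactness and lower semicontinuity. It may have more than one element. Since $t\mapsto t^p$ is strictly convex, all its elements have the same discrepancy $\rho_\alpha(y^\delta)=\ny{Ax-y^\delta}$. By the usual comparison of two minimizers, $\rho_\alpha(y^\delta)$ is non-decreasing in $\alpha$. We have $x\in M_\alpha(y^\delta)$ if and only if
\begin{equation}\label{eq:opt}
A^*\eta\in\partial\no{\cdot}(x)\quad\text{for some }\eta\in Y^*\text{ with}\quad
-\alpha\eta\in\partial\big(\tfrac1p\ny{\cdot}^p\big)(Ax-y^\delta).
\end{equation}
Here $\xi\in\partial\no{\cdot}(x)$ means that $\|\xi\|_{\ell^\infty}\le1$ and $\xi_k=\sgn x_k$ whenever $x_k\neq0$. Condition \eqref{eq:opt} involves only the signs of $x$ and the residual $Ax-y^\delta$. This proves the next lemma.

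\begin{lemma}\label{lem:shift}
Let $x\in M_\alpha(y^\delta)$ and $\sgn(x_k+h_k)=\sgn x_k$ for all $k$. Then $x+h\in M_\alpha(y^\delta+Ah)$ and $\rho_\alpha(y^\delta+Ah)=\rho_\alpha(y^\delta)$.
\end{lemma}

We call two kinds of parameter choices \emph{admissible}. The first is any \emph{a priori choice} $\alpha=\alpha(\delta)$, which may depend on $A$ and $\xd$. The second is the \emph{sequential discrepancy principle}. Given $\tau>1$, $0<q<1$ and $\alpha_0>0$, it selects the largest $\alpha\in\{q^j\alpha_0:j=0,1,\dots\}$ with $\rho_\alpha(y^\delta)\le\tau\delta$. Such an $\alpha$ exists because $\rho_\alpha(y^\delta)^p\le\delta^p+p\alpha\no{\xd}$. The \emph{worst case error} of a parameter choice is
\[
\err(\delta)=\sup\big\{\no{x-\xd}:\ \ny{y^\delta-A\xd}\le\delta,\ x\in M_{\alpha(\delta,y^\delta)}(y^\delta)\big\}.
\]

\begin{definition}
The solution $\xd$ has the \emph{linear rate} for $A$ if $\err(\delta)=O(\delta)$ as $\delta\to0$ for some admissible parameter choice. It has the \emph{stable linear rate} if it has the linear rate for every $B\in\cA$ in a neighbourhood of $A$, with exact data $B\xd$.
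\end{definition}

Upper bounds will come from the \emph{linear variational source condition}
\begin{equation}\label{eq:vsc}
\beta\no{h}\le\no{\xd+h}-\no{\xd}+K\ny{Ah}\qquad\text{for all }h\in\ell^1,
\end{equation}
with constants $\beta>0$ and $K\ge0$. The following is a special case of \cite[Theorems~1 and~2]{HM12}.

\begin{proposition}\label{pro:upper}
If \eqref{eq:vsc} holds, then $\err(\delta)=O(\delta)$ both for $\alpha=\delta^{p-1}$ and for the sequential discrepancy principle.
\end{proposition}

\begin{proof}
Let $x\in M_\alpha(y^\delta)$ and $\rho=\rho_\alpha(y^\delta)$. Comparing $x$ with $\xd$ in \eqref{eq:tik} gives
\begin{equation}\label{eq:basic}
\beta\no{x-\xd}\le\frac{\delta^p-\rho^p}{p\alpha}+K(\rho+\delta).
\end{equation}
For $\alpha=\delta^{p-1}$ the right-hand side is at most $\delta\sup_{s\ge0}\big((1-s^p)/p+K(1+s)\big)$.

Suppose that the discrepancy principle selects $\alpha<\alpha_0$. The discrepancy $\tilde\rho$ at $\alpha/q$ exceeds $\tau\delta$, so \eqref{eq:basic} at $\alpha/q$ yields $q(1-\tau^{-p})\tilde\rho^{\,p-1}\le2pK\alpha$. Hence $\delta^{p-1}/\alpha$ is bounded for $\delta\le1$, which is also true if $\alpha=\alpha_0$. Now use \eqref{eq:basic} with $\rho\le\tau\delta$.
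\end{proof}

\section{Linear rates and conditional stability}\label{sec:3}

We measure the stability of \eqref{eq:opeq} on an index set $S$ by
\[
m(S)=\inf\{\ny{Ah}:\ h\in\ell^1(S),\ \no h=1\},\qquad m(\emptyset)=\infty .
\]
The first result says that the error at a single solution already detects the instability of $A$ on its entire support.

\begin{proposition}\label{pro:lower}
Let $\xd\ne0$ have support $S$. For every admissible parameter choice,
\[
\liminf_{\delta\to0}\frac{\err(\delta)}{\delta}\ge\frac1{m(S)},
\]
where $1/0=\infty$.
\end{proposition}

\begin{proof}
We may assume that the lower limit is finite, and we let $\delta\to0$ along a sequence that realizes it. Fix a finitely supported $h\in\ell^1(S)$ with $\ny{Ah}=1$. Let $\alpha=\alpha(\delta,y)$ be the parameter selected for the exact data, and let $x\in M_\alpha(y)$. Then $x\to\xd$, so $x\pm\delta h$ have the same signs as $x$ for small $\delta$. By Lemma~\ref{lem:shift},
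\[
x\pm\delta h\in M_\alpha(y\pm\delta Ah).
\]

We claim that the same $\alpha$ is selected for the data $y\pm\delta Ah$. This is clear for a priori choices, so consider the discrepancy principle. We have $\rho_{\alpha'}(y)>0$ for every $\alpha'>0$, since otherwise \eqref{eq:opt} would give $0\in\partial\no{\cdot}(\xd)$. By monotonicity, $\alpha\to0$. The elements $\tilde x\in M_{\alpha/q}(y)$ satisfy
\[
\no{\tilde x}\le\no{\xd},\qquad \ny{A\tilde x-y}^p\le p\alpha\no{\xd}/q ,
\]
so they tend to $\xd$ componentwise by Lemma~\ref{lem:comp}. Thus Lemma~\ref{lem:shift} applies to $\tilde x$ as well, and for small $\delta$
\[
\rho_\alpha(y\pm\delta Ah)=\rho_\alpha(y)\le\tau\delta<\rho_{\alpha/q}(y)=\rho_{\alpha/q}(y\pm\delta Ah).
\]
The claim follows by monotonicity.

Both $x+\delta h$ and $x-\delta h$ therefore lie within $\err(\delta)$ of $\xd$, whence $\err(\delta)\ge\delta\no h$. Take the supremum over $h$.
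\end{proof}

We say that $\xd$ satisfies the \emph{source condition} if
\begin{equation}\label{eq:sc}
A^*\eta\in\partial\no{\cdot}(\xd)\qquad\text{for some }\eta\in Y^*.
\end{equation}
For sparse solutions in Hilbert spaces, its necessity for linear rates goes back to \cite{GHS11}. We include the short argument in the form needed below.

\begin{lemma}\label{lem:sc}
If $\xd$ has the linear rate, then \eqref{eq:sc} holds.
\end{lemma}

\begin{proof}
Let $\err(\delta)\le C\delta$ for small $\delta$, and let $\ny{Ah}=1$. Every minimizer $x$ for the data $A(\xd+\delta h)$ satisfies $\no x\le\no{\xd+\delta h}$. Hence $\no{\xd}\le\no{\xd+\delta h}+C\delta$ for small $\delta$. By convexity, $\xd$ minimizes $x\mapsto\no x+C\ny{A(x-\xd)}$. The sum rule for subdifferentials gives \eqref{eq:sc}.
\end{proof}

We obtain a counterpart of the characterization in \cite{GHS11} for supports of arbitrary size.

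\begin{theorem}\label{thm:stable}
For $\xd\in\ell^1$ with support $S$ the following are equivalent.
\begin{itemize}
\item[(i)] $\xd$ has the stable linear rate.
\item[(ii)] $m(S)>0$, and \eqref{eq:sc} holds with $\|Q_SA^*\eta\|_{\ell^\infty}<1$.
\item[(iii)] The linear variational source condition \eqref{eq:vsc} holds.
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): Proposition~\ref{pro:lower} gives $m(S)>0$. For small $\eps>0$, $\xd$ has the linear rate for $B=A(P_S+(1+\eps)Q_S)\in\cA$. Lemma~\ref{lem:sc} provides a source element $\eta$ for $B$. It satisfies \eqref{eq:sc} for $A$ with $\|Q_SA^*\eta\|_{\ell^\infty}\le1/(1+\eps)$.

(ii)$\Rightarrow$(iii): With $\mu=\|Q_SA^*\eta\|_{\ell^\infty}$ we have
\[
\no{\xd+h}-\no{\xd}\ge\la\eta,Ah\ra+(1-\mu)\no{Q_Sh}.
\]
Combine this with $\no h\le\ny{Ah}/m(S)+(1+\|A\|/m(S))\no{Q_Sh}$.

(iii)$\Rightarrow$(i): If $K\|B-A\|\le\beta/2$, then \eqref{eq:vsc} holds for $B$ with $\beta/2$ in place of $\beta$. Apply Proposition~\ref{pro:upper}.
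\end{proof}

To treat all solutions in $\ell^1(S)$ at once, we use the following property of an index set $S$.

\begin{property}\label{property}
There are $\mu\in[0,1)$ and $\gamma\ge0$ such that
\begin{equation}\label{eq:nsp}
\no{P_Sh}\le\mu\no{Q_Sh}+\gamma\ny{Ah}\qquad\text{for all }h\in\ell^1 .
\end{equation}
\end{property}

In compressed sensing this is called the robust null space property \cite{FR13}. For $S=\{1,\dots,n\}$ it is the inequality behind \eqref{eq:phi}, see the proof of \cite[Theorem~5.5]{GH17}.

\begin{lemma}\label{lem:nsp}
If $S$ has Property~\ref{property}, then every $\xd\in\ell^1(S)$ has the stable linear rate. Moreover, $S$ keeps this property for all operators sufficiently close to $A$.
\end{lemma}

\begin{proof}
We have $\no{\xd+h}-\no{\xd}\ge\no{Q_Sh}-\no{P_Sh}$. For $\beta=\frac{1-\mu}{1+\mu}$, inequality \eqref{eq:nsp} gives
\[
(1+\beta)\no{P_Sh}-(1-\beta)\no{Q_Sh}\le(1+\beta)\gamma\ny{Ah}.
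\]
Together these yield \eqref{eq:vsc}. If $\theta=\gamma\|B-A\|$, then
\[
(1-\theta)\no{P_Sh}\le(\mu+\theta)\no{Q_Sh}+\gamma\ny{Bh},
\]
which proves the second assertion for $2\theta<1-\mu$.
\end{proof}

\section{Ill-posedness of type I and type II}\label{sec:4}

Equation \eqref{eq:opeq} is \emph{well-posed} if $\mathcal R(A)$ is closed. Otherwise it is \emph{ill-posed of type~I} if $\mathcal R(A)$ contains an infinite dimensional closed subspace, and \emph{ill-posed of type~II} if it does not \cite{Nashed87}. For injective $A$, type~II holds if and only if $A$ is strictly singular, that is, bounded below on no infinite dimensional subspace (see \cite{FHV15} and \cite[Proposition~3.2]{GH17}).

For $T\subseteq\N$ put
\[
c(T)=\sup\{m(S):\ S\subseteq T\text{ infinite}\}\le\|A\|,
\]
with $c(T)=0$ if $T$ is finite. The next lemma shows that arbitrary sequences in $\ell^1(T)$ give no better lower bounds than unit vectors do. Its qualitative form is Stegall's theorem that absolutely convex hulls preserve weak precompactness. Quantitative versions of Rosenthal's theorem and of Stegall's theorem are due to Behrends \cite{Be95} and Rodr\'iguez \cite{Ro21}, respectively. We need the estimate with constant exactly one, so we give a proof. It averages over signs, in the spirit of \cite{Bo79}.

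We use Rosenthal's combinatorial lemma \cite{Ro74}. It states that every sequence of pairs $(C_j,D_j)$ of disjoint subsets of a set has a subsequence which is convergent or independent. \emph{Convergent} means that no point lies both in infinitely many $C_j$ and in infinitely many $D_j$. \emph{Independent} means that $\bigcap_{j\in F}C_j\cap\bigcap_{j\in G}D_j\neq\emptyset$ for all disjoint finite sets $F,G$ of its indices.

\begin{lemma}\label{lem:hull}
Let $u^{(j)}\in\ell^1(T)$ with $\no{u^{(j)}}\le R$ for $j\in\N$, and let $b>0$. If
\[
\Big\|\sum_jt_jAu^{(j)}\Big\|_Y\ge b\sum_j|t_j|\qquad\text{for all }t\in\ell^0,
\]
then $b\le R\,c(T)$.
\end{lemma}

\begin{proof}
By scaling we may assume $R=1$. Write $c=c(T)$. The set
\[
\Omega=\{\eta\in Y^*:\ \|\eta\|_{Y^*}\le1,\ |\la\eta,Au^{(j)}\ra|=b\text{ for all }j\}
\]
is weak$^*$ compact. On it we consider the continuous functions
\[
r_j(\eta)=b^{-1}\la\eta,Au^{(j)}\ra,\qquad g_k(\eta)=\la\eta,Ae^{(k)}\ra .
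\]
By the hypothesis and the Hahn--Banach theorem, $r=(r_j)_{j}$ maps $\Omega$ onto $\{-1,1\}^\N$. Hence there is a Radon probability measure $\nu$ on $\Omega$ whose image under $r$ is the uniform product measure. Indeed, extend the corresponding integral, with norm one, from the functions $f\circ r$ to $C(\Omega)$. The $r_j$ are orthonormal in $L^2(\nu)$, and
\[
b=\int r_j\cdot b\,r_j\,d\nu=\sum_{k\in T}u^{(j)}_k\int r_jg_k\,d\nu .
\]
As $\no{u^{(j)}}\le1$, there is $k_j\in T$ with
\begin{equation}\label{eq:corr}
\Big|\int r_jg_{k_j}\,d\nu\Big|\ge b .
\end{equation}
By Bessel's inequality each $k$ occurs only finitely often among the $k_j$. Passing to a subsequence, we assume that the $k_j$ are distinct.

Let $s<t$ be rational with $t-s>2c$, and put $C_j=\{g_{k_j}>t\}$ and $D_j=\{g_{k_j}<s\}$. Suppose that a subsequence of these pairs is independent, and let $S\subseteq T$ be the set of its $k_j$. Given a finitely supported $h\in\ell^1(S)$, choose $\eta\in\Omega$ that lies in $C_j$ whenever $h_{k_j}>0$ and in $D_j$ whenever $h_{k_j}<0$. Choose $\eta'\in\Omega$ with the roles reversed. Then
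\[
2\ny{Ah}\ge\la\eta-\eta',Ah\ra\ge(t-s)\no h .
\]
Thus $m(S)>c$, which is impossible.

By Rosenthal's lemma and a diagonal argument over all such pairs $(s,t)$, we may therefore assume that
\[
\limsup_j g_{k_j}-\liminf_j g_{k_j}\le2c\qquad\text{everywhere on }\Omega .
\]
The bounded Borel function $g=\frac12(\limsup_jg_{k_j}+\liminf_jg_{k_j})$ satisfies $\limsup_j|g_{k_j}-g|\le c$ pointwise. From \eqref{eq:corr} we get
\[
b\le\Big|\int r_jg\,d\nu\Big|+\int|g_{k_j}-g|\,d\nu .
\]
The first term tends to zero by Bessel's inequality. The second has upper limit at most $c$ by dominated convergence.
\end{proof}

\begin{corollary}\label{cor:type}
Equation \eqref{eq:opeq} is ill-posed of type~II if and only if $c(\N)=0$.
\end{corollary}

\begin{proof}
If $c(\N)>0$, then $A$ is bounded below on some $\ell^1(S)$ with $S$ infinite. Conversely, let $A$ be bounded below on an infinite dimensional closed subspace. This subspace contains a sequence equivalent to the unit vector basis of $\ell^1$ \cite[Section~2.2]{AK06}, and Lemma~\ref{lem:hull} gives $c(\N)>0$.
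\end{proof}

We can now verify Property~\ref{property} for infinite sets.

\begin{proposition}\label{pro:key}
Let $S\subseteq\N$, and let $F\subset\N$ be finite with $m(S\setminus F)>0$. For every
\[
\mu>\frac{c(\N\setminus S)}{m(S\setminus F)}
\]
there is $\gamma$ such that \eqref{eq:nsp} holds. In particular, $S$ has Property~\ref{property} if $c(\N\setminus S)<m(S\setminus F)$.
\end{proposition}

For finite $S$ one may take $F=S$. Every $\mu>0$ is then allowed, and we recover the inequality of \cite{FG18,GH17}.

\begin{proof}
If there is no such $\gamma$, we find $h^{(n)}\in\ell^1$ with
\[
\mu\no{Q_Sh^{(n)}}+n\ny{Ah^{(n)}}<\no{P_Sh^{(n)}}=1 .
\]
This sequence is bounded, so it tends to zero componentwise by Lemma~\ref{lem:comp}. For finite $S$ this is already a contradiction.

Let $S$ be infinite, put $m=m(S\setminus F)$, and let $\eps>0$ be small. By componentwise convergence we can pass to a subsequence and find $v^{(n)}\in\ell^1(S\setminus F)$ with pairwise disjoint finite supports such that
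\[
\no{P_Sh^{(n)}-v^{(n)}}\le\eps,\qquad\ny{Ah^{(n)}}\le\eps .
\]
The elements $u^{(n)}=Q_Sh^{(n)}\in\ell^1(\N\setminus S)$ satisfy $\no{u^{(n)}}\le1/\mu$ and $\ny{Au^{(n)}+Av^{(n)}}\le\eps(1+\|A\|)$. Hence, for $t\in\ell^0$,
\[
\Big\|\sum_nt_nAu^{(n)}\Big\|_Y\ge\big(m(1-\eps)-\eps(1+\|A\|)\big)\sum_n|t_n| .
\]
Apply Lemma~\ref{lem:hull} and let $\eps\to0$. This gives $m\le c(\N\setminus S)/\mu$, contrary to the choice of $\mu$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $A\in\cA$.
\begin{itemize}
\item[(a)] If \eqref{eq:opeq} is ill-posed of type~II, then $\xd$ has the linear rate if and only if it is sparse. For non-sparse $\xd$ and every admissible parameter choice, $\err(\delta)/\delta\to\infty$ as $\delta\to0$.
\item[(b)] If \eqref{eq:opeq} is not ill-posed of type~II, then for every $\eps\in(0,1)$ there is an infinite set $S$ such that all $\xd\in\ell^1(S)+\ell^0$ have the stable linear rate for
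\[
A_\eps=A\,(P_S+(1-\eps)Q_S).
\]
\item[(c)] Among the operators in $\cA$ that are ill-posed of type~I, those for which some infinite set has Property~\ref{property} form an open and dense subset.
\end{itemize}
\end{theorem}

\begin{proof}
(a) If the support $S$ of $\xd$ is infinite, then $m(S)=0$ and Proposition~\ref{pro:lower} applies. If it is finite, use Proposition~\ref{pro:key} and Lemma~\ref{lem:nsp}.

(b) We indicate the operator by a subscript. By Corollary~\ref{cor:type} we have $c_A(\N)>0$. As in James's distortion argument \cite{Ja64}, we make an almost extremal choice: let $S$ be infinite with $m_A(S)>(1-\eps)c_A(\N)$. The operator $A_\eps\in\cA$ equals $A$ on $\ell^1(S)$ and $(1-\eps)A$ on $\ell^1(\N\setminus S)$. Hence, for every finite $F$,
\[
c_{A_\eps}\big(\N\setminus(S\cup F)\big)\le(1-\eps)c_A(\N)<m_A(S)\le m_{A_\eps}\big((S\cup F)\setminus F\big).
\]
By Proposition~\ref{pro:key}, the set $S\cup F$ has Property~\ref{property} for $A_\eps$. Now apply Lemma~\ref{lem:nsp}.

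(c) Openness follows from Lemma~\ref{lem:nsp}. For density, note that $\|A_\eps-A\|\le\eps\|A\|$. Moreover, $A_\eps$ has the same range as $A$, and hence the same type.
\end{proof}

After a change of variables, replacing $A$ by $A_\eps$ amounts to keeping $A$ and using the penalty
\[
\sum_{k\in S}|x_k|+\frac1{1-\eps}\sum_{k\notin S}|x_k| .
\]
Weights that are bounded above and below do not change the type. So \emph{type~II holds if and only if no such reweighting gives the linear rate to a non-sparse solution}, and for all other operators weights arbitrarily close to one suffice.

The theorem also identifies the image spaces in which the conclusion of \cite{GH17} holds for the actual error.

\begin{corollary}
The space $Y$ contains no isomorphic copy of $\ell^1$ if and only if, for every $A\in\cA$, the linear rate occurs only when $\xd$ is sparse or \eqref{eq:opeq} is well-posed.
\end{corollary}

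\begin{proof}
If $Y$ contains no copy of $\ell^1$, then $c(\N)=0$ for all $A\in\cA$, and Theorem~\ref{thm:main}(a) applies.

Otherwise, take a sequence in $Y$ equivalent to the unit vector basis of $\ell^1$. Pass to a weak$^*$ convergent subsequence $\{w_j\}$ and put $v_k=w_{2k}-w_{2k-1}$. Set $Ae^{(k)}=v_k$ for odd $k$ and $Ae^{(k)}=v_k/k$ for even $k$. Then $A\in\cA$ is ill-posed, and the odd integers have Property~\ref{property} with $\mu=0$.
\end{proof}

\section{Source conditions and weak$^*$-to-weak continuity}\label{sec:5}

If $A$ is weak$^*$-to-weak continuous, then $A^*\eta\in c_0$ in \eqref{eq:sc}, so the source condition implies sparsity. This is why regularized solutions are sparse for such operators. In \cite[Section~5]{GH17} the identity on $\ell^1$ is used to show that sparsity can be lost under weak$^*$-to-weak$^*$ continuity. We prove that the implication fails for \emph{every} operator in $\cA$ that is not weak$^*$-to-weak continuous. The construction by an infinite series of weak$^*$ approximations is related to the argument for best compact approximation in \cite{ABJS79}.

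\begin{theorem}\label{thm:source}
For $A\in\cA$ the following are equivalent.
\begin{itemize}
\item[(i)] $A$ is weak$^*$-to-weak continuous.
\item[(ii)] Every $\xd$ that satisfies the source condition \eqref{eq:sc} is sparse.
\item[(iii)] For $p=1$, all minimizers of \eqref{eq:tik} are sparse, for all $\alpha>0$ and all data.
\end{itemize}
\end{theorem}

\begin{proof}
We have just seen (i)$\Rightarrow$(ii). Every minimizer satisfies a source condition by \eqref{eq:opt}, which also holds for $p=1$. Conversely, \eqref{eq:sc} makes $\xd$ a minimizer for $p=1$ and exact data whenever $\alpha\|\eta\|_{Y^*}\le1$. So (ii) and (iii) are equivalent.

Assume that (i) fails. It suffices to find $\eta\in Y^*$ such that $\|A^*\eta\|_{\ell^\infty}=1$ and $|[A^*\eta]_k|=1$ for infinitely many $k$. Choose $\omega\in Y^*=Z^{**}$ such that $\xi=A^*\omega$ satisfies $\limsup_k|\xi_k|=1$. By Helly's theorem \cite[Section~1.9]{Meg98}, for each $N$ there is $z_N\in Z$ with $\|z_N\|\le2\|\omega\|$ that agrees with $\omega$ on $Ae^{(1)},\dots,Ae^{(N)}$. Since $A^*z_N\in c_0$, the elements $\zeta_N=\omega-z_N$ satisfy
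\[
\|\zeta_N\|\le3\|\omega\|,\qquad[A^*\zeta_N]_k=0\ \ (k\le N),\qquad A^*\zeta_N-\xi\in c_0 .
\]

Starting from $\eta_0=0$ and $s_0=0$, we construct $\eta_n\in Y^*$ and $s_n\in[0,1)$ with
\[
\|A^*\eta_n\|_{\ell^\infty}\le1,\qquad A^*\eta_n-s_n\xi\in c_0 .
\]
Suppose that $\eta_n$ and $s_n$ are given. Because $s_n<1$, the set $F_n=\{k:|[A^*\eta_n]_k|=1\}$ is finite. Fix $N$ with $F_n\subseteq\{1,\dots,N\}$. For $l>N$ put $\zeta=2\zeta_N-\zeta_l$. Then $A^*\zeta$ vanishes on $\{1,\dots,N\}$, $A^*\zeta-\xi\in c_0$, and $\|\zeta\|\le9\|\omega\|$. Since $[A^*\zeta]_l=2[A^*\zeta_N]_l$, we also have
\[
[A^*\eta_n+(1-s_n)A^*\zeta]_l=(2-s_n)\xi_l+o(1)\qquad\text{as }l\to\infty .
\]
We fix $l$ so that the left-hand side has modulus greater than one.

The continuous function
\[
t\mapsto\sup_{k>N}\big|[A^*\eta_n+tA^*\zeta]_k\big|
\]
is less than one at $t=0$ and greater than one at $t=1-s_n$. So it equals one at some $t\in(0,1-s_n)$. Put $\eta_{n+1}=\eta_n+t\zeta$ and $s_{n+1}=s_n+t<1$. The supremum is attained, because $\limsup_k|[A^*\eta_{n+1}]_k|=s_{n+1}<1$. Thus $F_{n+1}$ strictly contains $F_n$.

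Finally, $\|\eta_{n+1}-\eta_n\|\le9\|\omega\|(s_{n+1}-s_n)$, so $\eta_n$ converges in norm to some $\eta$. We have $\|A^*\eta\|_{\ell^\infty}\le1$, and $|[A^*\eta]_k|=1$ on the infinite set $\bigcup_nF_n$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:source} divide $\cA$ into three classes. For weak$^*$-to-weak continuous operators, no non-sparse solution satisfies the source condition. For the remaining operators of type~II, some non-sparse solutions satisfy it, but none has the linear rate. For all other operators, some non-sparse solutions generically have the linear rate. The middle class is not empty.

\begin{example}
Let $Y=\ell^\infty$ and $[Ax]_j=\sum_{k\le j}x_k$. Then $A\in\cA$. A Banach limit $\eta$ gives $A^*\eta=(1,1,\dots)$, so every non-negative $\xd$ satisfies \eqref{eq:sc}. For $k_1<\dots<k_n$ we have $\ny{\sum_i(-1)^iAe^{(k_i)}}=1$. Hence $c(\N)=0$, and the equation is ill-posed of type~II.
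\end{example}

\section{Two operators with non-reflexive image space}\label{sec:6}

We now determine all solutions with linear rate for two ill-posed operators. No reweighting is needed for either of them.

The first is the operator of \cite[Example~5.7]{GH17},
\begin{equation}\label{eq:bidiag}
Y=\ell^1,\qquad[Ax]_k=x_k+x_{k+1}.
\end{equation}
The \emph{upper Banach density} of $E\subseteq\N$ is
\[
d(E)=\lim_{n\to\infty}\frac1n\max_{|I|=n}|E\cap I| ,
\]
where $I$ runs through intervals of integers. Sufficient density conditions for $\ell^1$-recovery are known as Logan's phenomenon \cite{DL92}. The level set argument below is familiar from $L^1$--total variation denoising \cite{CE05}.

\begin{theorem}\label{thm:bidiag}
Let $A$ be given by \eqref{eq:bidiag}, and put $S_\pm=\{k:\pm(-1)^k\xd_k>0\}$. If
\[
d(S_+)<\tfrac12\quad\text{and}\quad d(S_-)<\tfrac12 ,
\]
then $\xd$ has the stable linear rate. Otherwise $\err(\delta)/\delta\to\infty$ for every parameter choice $\alpha(\delta,y^\delta)$.
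\end{theorem}

\begin{proof}
Multiply the $k$-th components of solutions and data by $(-1)^k$. This isometry turns $A$ into the difference operator $[Dx]_k=x_k-x_{k+1}$, and now $S_\pm=\{k:\pm\xd_k>0\}$.

\emph{Sufficiency.} There are $\theta<1/2$ and $L$ such that $|S_\pm\cap I|\le\theta|I|+L$ for all finite intervals $I$. With $h^\pm$ denoting the positive and negative parts of $h$,
\[
\no{\xd+h}-\no{\xd}\ge\no h-2\sum_{k\in S_-}h_k^+-2\sum_{k\in S_+}h_k^- .
\]
For $s>0$ the finite set $\{k:h_k>s\}$ consists of $N(s)=|\{k:h_{k+1}\le s<h_k\}|$ maximal intervals, and $\int_0^\infty N(s)\,ds\le\no{Dh^+}$. Therefore
\[
\sum_{k\in S_-}h_k^+=\int_0^\infty|S_-\cap\{k:h_k>s\}|\,ds\le\theta\no{h^+}+L\no{Dh^+}.
\]
The same estimate holds for $S_+$ and $h^-$. Since $\no{Dh^+}+\no{Dh^-}=\no{Dh}$, we obtain \eqref{eq:vsc} with $\beta=1-2\theta$ and $K=2L$.

\emph{Necessity.} By symmetry, assume $d(S_+)\ge1/2$. Let $C\in\N$, and put $R=4C$ and $L=8RC+1$. Call $a\in\N$ \emph{good} if it is the left endpoint of a finite interval $I_a$ with
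\[
|I_a|\ge L,\qquad|S_+\cap I_a|\ge|I_a|/2 .
\]
There are $2R$ consecutive good integers. Otherwise we could choose integers $b_1<b_2<\dots$, none of them good, with $L\le b_{i+1}-b_i\le L+2R$. Each interval $[b_i,b_{i+1})$ would contain at most $(b_{i+1}-b_i-1)/2$ points of $S_+$, and so $d(S_+)\le\frac12-\frac1{2L+4R}$.

Let $W=\{n-R+1,\dots,n+R\}$ consist of good integers, and fix $I_a$ for each $a\in W$. We show that $\err(\delta)>C\delta$ for all small $\delta$. Suppose that $\err(\delta)\le C\delta$, and consider
\[
f=\xd+\delta\,\mathbf 1_{\{1,\dots,n\}},\qquad y^\delta=Df=D\xd+\delta e^{(n)} .
\]
Let $x$ be a minimizer for these data and the selected parameter, and put $u=x-f$. Since $\no{x-\xd}\le C\delta$, there are $i,j\in W$ with $i\le n<j$ at which $x-\xd$ has modulus at most $C\delta/R=\delta/4$. Then $u_j-u_i\ge\delta/2$. Hence some $a\in W$ with $a>i$ satisfies
\[
u_a-u_{a-1}\ge\eps:=\frac{\delta}{4R}.
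\]

Put $x'=x-\eps\mathbf 1_{I_a}$. This reduces the jump of $u$ at the left end of $I_a$ by $\eps$ and changes the jump at the right end by $\eps$. So $\no{Dx'-y^\delta}\le\no{Dx-y^\delta}$. If $\delta$ is small, then $x_k\ge\xd_k-C\delta\ge\eps$ for all $k\in S_+\cap I_a$, uniformly in $a\in W$. Thus
\[
\no{x'}\le\no x-\eps|S_+\cap I_a|+\eps|I_a\setminus S_+|\le\no x .
\]
Hence $x'$ is also a minimizer. But $\no{x-x'}\ge\eps L>2C\delta$, which contradicts $\err(\delta)\le C\delta$.
\end{proof}

\begin{example}
Let $N\ge3$ be odd, and let $\xd\ge0$ vanish exactly at the multiples of $N$. Then $d(S_\pm)=\frac12(1-\frac1N)$. So $\xd$ has the linear rate however slowly it decays, although its support has density $1-1/N$.

In contrast, let $\xd\ge0$ have the even integers as its support $S$. It does not have the linear rate. Yet $m(S)=2$, and \eqref{eq:sc} holds with $\eta=(\frac12,\frac12,\dots)$. The conditions of Proposition~\ref{pro:lower} and Lemma~\ref{lem:sc} together are therefore not sufficient. At the critical density our proof uses that $\err(\delta)$ takes all minimizers into account.
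\end{example}

The second operator is the synthesis of cosine series, with noise measured in the supremum norm:
\begin{equation}\label{eq:cos}
Y=L^\infty(0,\pi),\qquad[Ax](t)=\sum_{k=1}^\infty x_k\cos kt .
\end{equation}
It belongs to $\cA$ by the Riemann--Lebesgue lemma.

A set $S\subset\mathbb Z$ is a \emph{Sidon set} if there is $\kappa$ such that
\[
\sum_{k\in S}|c_k|\le\kappa\sup_t\Big|\sum_{k\in S}c_ke^{ikt}\Big|
\]
for all finitely supported complex $c$. Finite sets and $\{2^j:j\in\N\}$ are Sidon sets, whereas $\N$ is not (see \cite{GrH13}). We use Drury's theorem \cite{Dr70}: for every Sidon set $S$ and every $\eps>0$ there is a finite complex measure $\nu$ on the circle with $\hat\nu=1$ on $S$ and $|\hat\nu|\le\eps$ on $\mathbb Z\setminus S$. For infinite sets, this measure plays the role of the source elements in \cite[Property~4.2]{GH17}.

\begin{theorem}\label{thm:sidon}
Let $A$ be given by \eqref{eq:cos}. If the support $S$ of $\xd$ is a Sidon set, then $\xd$ has the stable linear rate. Otherwise $\err(\delta)/\delta\to\infty$ for every admissible parameter choice.
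\end{theorem}

\begin{proof}
Suppose that $m(S)>0$. Let $c=u+iv$ be finitely supported in $S$, with $u,v$ real, and put $f(t)=\sum_kc_ke^{ikt}$. Then $\frac12(f(t)+f(-t))=[Au](t)+i[Av](t)$, and so
\[
\sum_k|c_k|\le\no u+\no v\le\frac2{m(S)}\sup_t|f(t)| .
\]
Thus $S$ is a Sidon set. If it is not, then $m(S)=0$ and Proposition~\ref{pro:lower} applies.

Now let $S$ be a Sidon set with constant $\kappa$, and take Drury's measure $\nu$ for $\eps=1/(6\kappa)$. For $h\in\ell^1$ we regard $Ah$ as an even function on the circle. Then
\[
[(Ah)*\nu](t)=\frac12\sum_{k\in S}h_ke^{ikt}+g(t),\qquad\sup_t|g(t)|\le\eps\no h .
\]
Consequently $\no{P_Sh}\le2\kappa\|\nu\|\,\ny{Ah}+\frac13\no h$. This is \eqref{eq:nsp} with $\mu=1/2$ and $\gamma=3\kappa\|\nu\|$, and Lemma~\ref{lem:nsp} completes the proof.
\end{proof}

For example, the coefficients of the nowhere differentiable Weierstrass function $\sum_j2^{-j/2}\cos(2^jt)$ are recovered at the linear rate. Those of the analytic function $\sum_ke^{-k}\cos kt$ are not. Decay of the coefficients, which is the only information about $\xd$ in \eqref{eq:phi}, does not decide the matter.

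\section{Sharpness and further discussion}\label{sec:7}

The first example shows that the dense set in Theorem~\ref{thm:main}(c) can be a proper subset, and that $\eps=0$ is not allowed in part~(b).

\begin{example}\label{ex:twin}
Let $Y=\ell^1$ and
\[
[Ax]_{2k-1}=x_{2k-1}+x_{2k},\qquad[Ax]_{2k}=\frac1k(x_{2k-1}-x_{2k}).
\]
Then $A\in\cA$ is bounded below on the sequences supported in the odd integers, and $\ny{A(e^{(2k-1)}-e^{(2k)})}=2/k$. So the equation is ill-posed of type~I. Nevertheless, no non-sparse solution has the linear rate.

Fix $k$ with $(\xd_{2k-1},\xd_{2k})\ne(0,0)$. Write $s=x_{2k-1}+x_{2k}$ and $d=x_{2k-1}-x_{2k}$, and define $s^\dagger,d^\dagger$ in the same way. The two components contribute $\max(|s|,|d|)$ to $\no x$. Put
\[
d_0=\begin{cases}d^\dagger-k\delta\sgn d^\dagger,&d^\dagger\ne0,\\ k\delta,&d^\dagger=0,\end{cases}
\]
and obtain $y^\delta$ from $y$ by replacing the component $2k$ with $d_0/k$. Then \eqref{eq:noise} holds.

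Suppose that a minimizer satisfies $\no{x-\xd}<k\delta$. Then $d\neq d_0$, and for small $\delta$ we have $|d_0|\le\max(|s|,|d|)$. Replacing $d$ by $d_0$, with $s$ fixed, lowers the discrepancy without raising the penalty. This is a contradiction. Hence $\err(\delta)\ge k\delta$ for small $\delta$, and for non-sparse $\xd$ we can take $k$ arbitrarily large.
\end{example}

By Proposition~\ref{pro:key}, an operator that is not of type~II satisfies \eqref{eq:nsp} on some infinite set for each given $\mu>1$. Example~\ref{ex:twin} shows that no $\mu<1$ can be guaranteed. The threshold thus lies exactly where \eqref{eq:nsp} begins to yield convergence rates.

The second example shows that the word ``stable'' cannot be removed from Theorem~\ref{thm:stable}.

\begin{example}
Let $Y=\ell^1$ and
\[
[Ax]_{2k-1}=x_{2k-1}+\Big(1-\frac1k\Big)x_{2k},\qquad[Ax]_{2k}=\frac{x_{2k}}{k^2}.
\]
Let $\xd\ge0$ have the odd integers as its support. The source condition holds with $\eta=(1,0,1,0,\dots)$. Every source element satisfies $[A^*\eta]_{2k}\to1$, so the rate cannot be stable.

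Choose $\alpha=\delta^{p-1}$. The source condition gives \eqref{eq:basic} with $\beta=0$ and $K=1$, so $\rho_\alpha(y^\delta)/\delta$ is bounded. Hence the elements $\eta$ in \eqref{eq:opt}, whose norm is $\rho_\alpha(y^\delta)^{p-1}/\alpha$, are bounded by a constant $C$. They satisfy $|\eta_{2k-1}|\le1$, and therefore
\[
|[A^*\eta]_{2k}|\le1-\frac1k+\frac C{k^2}<1\qquad\text{for }k>C .
\]
All minimizers are thus supported in a fixed set $T$, consisting of the odd integers and finitely many even ones. Since $m(T)>0$, we obtain $\err(\delta)=O(\delta)$.
\end{example}

Two questions remain open. We have no intrinsic description of the operators of type~I for which, as in Example~\ref{ex:twin}, only sparse solutions have the linear rate. We also do not know whether Theorem~\ref{thm:main}(a) extends from the admissible parameter choices to arbitrary ones. All results above are proved for real scalars.

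\end{document}
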